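# Non-Trivial Bounds in General IV Models: A Finite Test, Tower-Size Instruments, and an Undecidable Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Finkelstein et al. [2021] showed that in general instrumental variable (IV) models, sharp bounds on parameters of mismeasured discrete variables solve a linear program. They asked which models give non-trivial bounds for which parameters. We study this question for non-causal linear parameters, randomized instruments, and error assumptions that rule out combinations of values. The instruments and designated observed variables may have any finite number of levels. When there is one instrument, or when there are no error assumptions, we give a necessary and sufficient condition that can be checked in finite time. We then show that running the linear program on small supports cannot replace this test. In one model with 20 variables, the bounds on an error rate are $[0,1]$ for all data whose instrument has at most $2^{65536}$ levels, but not for all data. This threshold grows as a tower of exponentials in the size of the graph. Finally, with two instruments and unidirectional error constraints between binary variables, observed or unobserved, the question is undecidable.

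## 1 INTRODUCTION

Studies in medicine, economics and the social sciences often record a variable of interest with error. When the error process is only partly understood, the data determine a range of values for the target parameter. Analysts try to narrow this range by collecting auxiliary variables, such as instruments. Collecting them is costly, so one would like to know in advance whether they can help at all.

Finkelstein et al. [2021] introduced **general IV models**, in which any number of auxiliary variables can be combined with linear assumptions about the errors. Once the supports and the data distribution are given, a linear program (LP) returns sharp bounds. These bounds may be no better than the ones available without the graph, and the authors left open the characterization of the models and parameters for which they are non-trivial. The LP answers this for one data distribution at a time. A characterization must cover all of them, including those in which an instrument has many levels.

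In this work, we determine how far such a characterization can go for non-causal linear parameters and for error assumptions that forbid combinations of values. The status of the question is as follows.

| | No error assumptions | Forbidden combinations |
|---|---|---|
| One instrument | decidable | decidable |
| Several instruments | decidable | undecidable, already with two |

Section 2 defines the problem, and Section 3 gives a path criterion for the marginal of a single unobserved variable without error assumptions. Section 4 constructs models with $3r+5$ variables whose bounds are trivial until the number of instrument levels exceeds a tower of $r$ twos. In Section 5, we use structural Ramsey theory to obtain a finite test in the three decidable cases. Section 6 shows that no such test exists in the fourth. All proofs are in the supplementary materials.

## 2 GENERAL IV MODELS AND TRIVIAL BOUNDS

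We consider a directed acyclic graph on a nonempty set $\mathbf A$ of **instruments**, a set $\mathbf B$ of other discrete variables, and a confounder $\Lambda$. The instruments are observed and have no parents. The confounder is unobserved, has no parents, has unrestricted support, and is a parent of every variable in $\mathbf B$. We write $Pa(V)$ for the parents of $V$ other than $\Lambda$, and $D_V$ for the support of $V$. Finkelstein et al. [2021] also require each instrument to have at most one child. Our examples meet this requirement, and our positive results do not need it.

The model specifies finite supports for a set $\mathbf F\subseteq\mathbf B$ of **fixed** variables, which includes every unobserved variable in $\mathbf B$. The other variables in $\mathbf A\cup\mathbf B$ are **open**: they are observed, and may have any finite support. In particular, the instruments are open.

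The error assumptions take the form of a **support constraint** $P(\mathbf F\in K)=1$, where $K$ is a set of joint values. An example is the unidirectional error assumption $P(V>V')=0$, which is (A1) in Finkelstein et al. [2021] and which we write as $V\le V'$. The target parameter is $\eta=\mathbb E[g(\mathbf F)]$ for a rational-valued function $g$.

A **data distribution** is a choice of supports for the open variables, together with a law of the observed variables that is compatible with the model. Every instrument level is taken to have positive probability. Each data distribution has sharp bounds $[\theta_L,\theta_U]$ on $\eta$.

We compare these with the bounds obtained by ignoring the graph. For $\xi\in K$, let $\bar g(\xi)$ be the largest value of $g$ over the elements of $K$ that agree with $\xi$ on the observed variables. The sharp upper bound under the support constraint alone is $\theta_U^0=\mathbb E[\bar g(\mathbf F)]$, which depends only on the observed data. Clearly $\theta_U\le\theta_U^0$.

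**Definition 2.1** (Informative model). A model is **informative** for $\eta$ if $\theta_U<\theta_U^0$ for some data distribution.

Lower bounds are covered by replacing $g$ with $-g$. If there is no support constraint and $g$ involves only unobserved variables, then $\theta_U^0=\max g$.

We will work with response functions. A **mechanism** $f$ consists of supports for the open variables and, for each $V\in\mathbf B$, a function $f_V$ from the values of $Pa(V)$ to $D_V$. A **point** is a joint value $\mathbf a$ of the instruments. A mechanism gives each variable a value $V^f(\mathbf a)$ at each point. We call $f$

- **admissible** if $\mathbf F^f(\mathbf a)\in K$ at every point, and
- **optimal** if $\mathbf F^f(\mathbf a)\in K^*=\{\xi\in K:g(\xi)=\bar g(\xi)\}$ at every point.

Two mechanisms with the same supports are **equivalent** if their observed variables agree at every point. The full data distributions in the model are exactly the mixtures of admissible mechanisms, with the mechanism drawn independently of $\mathbf A$ [Finkelstein et al., 2021, Section 4.2].

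A **table** assigns a value to every variable in $\mathbf B$ at every point. It is **consistent** if, for each $V\in\mathbf B$, any two points that agree on $Pa(V)$ also agree on $V$. A table is produced by some mechanism exactly when it is consistent.

**Lemma 1.** *Fix the supports of the open variables. Then $\theta_U=\theta_U^0$ for every data distribution with these supports if and only if every admissible mechanism with these supports is equivalent to an optimal one.*

For given supports, this is a finite condition. The difficulty in Definition 2.1 is that the supports are not given.

## 3 ONE UNOBSERVED VARIABLE

We begin with a case in which the answer can be read from the graph.

**Proposition 1.** *Suppose that $X$ is the only unobserved variable in $\mathbf B$, that there is no support constraint, and that every fixed variable has at least two levels. The model is informative for $P(X=x)$ if and only if $X$ has a child $C$ such that some directed path from an instrument to $X$ contains no parent of $C$ other than $X$. If there is no such child, the bounds are $[0,1]$ for every data distribution.*

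The classic IV model $A\to X\to Y$ satisfies this condition. The model $X\to Y\leftarrow A$, in which the instrument affects only the measurement, does not. When the condition holds, binary instruments suffice to produce non-trivial bounds. The next section shows that this can fail badly with several unobserved variables.

## 4 EXAMPLE: A MODEL THAT NEEDS A VERY LARGE INSTRUMENT

For $r\ge2$, let $\mathcal G_r$ be the following model. It has one instrument $A$ and no support constraint.

| Variable | Status | Parents other than $\Lambda$ |
|---|---|---|
| $Z$ | open | $A$ |
| $W_r$ | open | $Z$ |
| $J_i$, $1\le i\le r$ | observed, binary | $Z$ |
| $W_{i-1}$, $1\le i\le r$ | open | $W_i,\ J_i$ |
| $Y$ | observed, binary | $W_0,\ W_1$ |
| $R_{r-1}$ | unobserved, binary | $W_{r-1}$ |
| $R_i$, $0\le i\le r-2$ | unobserved, binary | $W_i,\ W_{i+2},\ R_{i+1}$ |
| $X$ | unobserved, binary | $W_1,\ R_0$ |

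There are $3r+5$ variables besides $\Lambda$. We regard $Y$ as a proxy for $X$, linked to it through common causes, and take the error rate $P(X\ne Y)$ as the target. Let $t_0=1$ and $t_{i+1}=2^{t_i}$.

**Proposition 2.** *In $\mathcal G_r$, the sharp bounds on $P(X\neq Y)$ have the following properties.*

*(a) They equal $[0,1]$ for every data distribution in which $A$ has at most $t_r$ levels.*

*(b) They satisfy $0<\theta_L\le\theta_U<1$ for some data distribution.*

*(c) They contain $[1/t_r,\,1-1/t_r]$ for every data distribution.*

For $r=5$, the model has 20 variables and $t_5=2^{65536}$.

To make $X$ agree with $Y$, the variables $R_i$ must tell $X$ which of two possible values $W_0$ has taken. Each $R_i$ reduces this problem to one with exponentially fewer labels, so $r$ bits suffice for $t_r$ labels. For sufficiently many labels, Ramsey's theorem shows that no scheme works.

**Remark 1.** *One constraint makes the transition complete. Add an unobserved binary variable $M$ whose only parent is $\Lambda$, and assume $P(M=1,\,X\ne Y)=0$. The bounds on $P(M=1)$ are $[0,1]$ whenever $A$ has at most $t_r$ levels. For the data in part (b), this parameter is fully identified.*

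## 5 A FINITE TEST

Proposition 2 rules out any practical search over supports. We now give a test that avoids such a search. It rests on the fact that, in the cases we cover, an uninformative model is uninformative for a uniform reason: one fixed rule rewrites the unobserved values, whatever the data.

We first simplify the model. In topological order, take each open $V\in\mathbf B$ that has no open parent and declare it fixed, with $\prod_{P\in Pa(V)}|D_P|$ levels. Neither $K$ nor $g$ involves these variables, and the change does not affect informativeness. From now on, every open variable in $\mathbf B$ has an open parent.

An **ordered mechanism** is a mechanism with a linear order on each open support. Two are isomorphic if order-preserving bijections of the open supports carry one to the other. A **restriction** of $f$ is obtained by shrinking the open supports to nonempty subsets that are closed under the response functions. Fixed supports are never shrunk.

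The smallest restriction containing given points is easy to compute. Each instrument keeps the levels used by those points. Each other open variable keeps the image of the retained values of its parents.

**Definition 5.1** (Type). The **type** $\tau_f(\mathbf a)$ of a point in an ordered mechanism is the isomorphism class of the smallest restriction containing it.

A type records the potential outcomes that can be reached from $\mathbf a$ by varying fixed variables, with open values replaced by their ranks. It determines $\mathbf F^f(\mathbf a)$, and it is unchanged by passing to any restriction that contains $\mathbf a$.

Call an ordered mechanism **small** if each instrument has at most two levels and $|D_V|\le\prod_{P\in Pa(V)}|D_P|$ for each open $V\in\mathbf B$. There are finitely many small mechanisms up to isomorphism. Any two points of an ordered mechanism lie in a small restriction.

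**Definition 5.2** (Recoding rule). A **recoding rule** is a map $\varphi$ from the types that occur in admissible ordered mechanisms to $K^*$, with two properties.

(R1) $\varphi(\tau)$ agrees with the value of $\mathbf F$ determined by $\tau$ on all observed fixed variables.

(R2) For every small admissible ordered mechanism $f$, the table of $f$ remains consistent when $\mathbf F^f(\mathbf a)$ is replaced by $\varphi(\tau_f(\mathbf a))$ at every point.

**Proposition 3.** *Suppose that the model has no support constraint, or that it has exactly one instrument. Then it is informative for $\eta$ if and only if it has no recoding rule.*

There are finitely many candidate rules, and (R1) and (R2) are finite conditions. We therefore obtain:

**Corollary 1.** *For models with no support constraint, and for models with one instrument, informativeness is decidable.*

The running time of this test is bounded by a tower of fixed height in the size of the model. By Proposition 2, the supports of the smallest data distribution that witnesses informativeness obey no such bound.

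## 6 TWO INSTRUMENTS AND UNIDIRECTIONAL ERRORS

The proof of Proposition 3 merges admissible mechanisms into a larger one. With two instruments, merging creates new points that combine levels from different mechanisms, and these may violate the support constraint. This obstacle cannot be removed.

**Proposition 4.** *Consider models with two instruments, in which all fixed variables are binary and the support constraint is a list of unidirectional assumptions $V\le V'$ between fixed variables. Let the target be $P(X=1)$ for an unobserved $X$. No algorithm distinguishes the following two cases, even when one of them is known to hold.*

*(i) The sharp bounds are $[0,1]$ for every data distribution.*

*(ii) The bounds obtained without the graph are $[0,1]$ for every data distribution, but the model fully identifies $P(X=1)$ for some data distribution.*

**Corollary 2.** *For these models, informativeness is undecidable. Moreover, no computable function of the model bounds the number of instrument levels that an informative model needs in order to give $\theta_U<\theta_U^0$.*

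The proof lets the levels of each instrument describe the edges of a labelled graph. Because the instruments vary independently, the constraints can run a two-tape automaton along a pair of walks, one in each graph. Case (i) holds exactly when the automaton accepts every pair of words.

## 7 RELATED WORK

The LP approach to partial identification originates with Balke and Pearl [1997]. Sachs et al. [2023] gave sufficient conditions for a causal problem to be linear. Bellot [2026] gave necessary and sufficient conditions when each confounded component has at most two hidden causes. These works concern how to compute the bounds, while every instance we consider is already an LP.

Closer in aim, Maringgele and Etesami [2026] give graphical certificates that an experiment cannot tighten causal bounds. Ansanelli et al. [2025] compare latent variable graphs over all observed cardinalities, with latent variables of unrestricted support. Zjawin et al. [2021] derive constraints from a known hidden cardinality. Proposition 1 is an elementary argument in the spirit of e-separation [Evans, 2012]. We know of no earlier result that decides informativeness with several unobserved variables of known cardinality, or that bounds from below the number of instrument levels required.

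Our proofs adapt ideas from theoretical computer science. The label reduction in Proposition 2 is that of Cole and Vishkin [1986], and Haramaty and Sudan [2016] applied it to chains of candidate sets. The use of Ramsey's theorem against such schemes follows work on local algorithms [Linial, 1992, Naor and Stockmeyer, 1995].

Proposition 3 follows the recolouring method that Barsukov et al. [2025] use to decide containment between guarded logical sentences. Our mechanisms are composed total functions rather than guarded relations, so we rely on the Ramsey theorem for structures with functions [Hubička and Nešetřil, 2019, Evans et al., 2021].

Proposition 4 is related to the undecidability of Datalog equivalence [Shmueli, 1993] and of network coding [Li, 2023]. Our reduction is from two-tape automata, and it needs only two instruments and pairwise inequalities between binary variables.

## 8 DISCUSSION

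We have located the limits of a characterization of non-trivial bounds in general IV models, for non-causal linear parameters and support constraints. A finite characterization exists with one instrument or without constraints. No algorithmic one exists once two instruments are combined with unidirectional errors. Even in the decidable cases, trivial LP bounds at every support size that can be computed do not show that a model is uninformative.

Our examples are constructed to be extreme, and several questions remain. Proposition 3 does not cover positive error budgets or causal targets. The constraints in Proposition 4 are exact, and some of them relate two unobserved variables. We do not know whether the problem stays undecidable when each constraint compares a true value with its own recorded measurement.

---

# SUPPLEMENTARY MATERIALS

## S1 PROOFS FOR SECTIONS 2 AND 3

**Proof of Lemma 1.** Suppose that every admissible mechanism has an optimal equivalent. In a mixture that produces the data, replace each mechanism by such an equivalent. The observed law is unchanged and now $g(\mathbf F)=\bar g(\mathbf F)$ almost surely, so $\theta_U=\theta_U^0$.

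Conversely, let $f$ be admissible with no optimal equivalent. Consider the **data generated by $f$**, meaning the observed law under $f$ with uniform instruments. The observed variables are then functions of $\mathbf A$. Hence every mechanism with positive weight in a mixture producing these data is equivalent to $f$. Each such admissible mechanism has a point at which $g<\bar g$, and there are finitely many mechanisms with these supports. Thus $\theta_U<\theta_U^0$. ∎

**Proof of Proposition 1.** Suppose the child $C$ and the path exist. Make the open variables binary, and name two levels of each variable 0 and 1. Let $f$ copy the value of the instrument along the path and on to $C$, and make all other variables in $\mathbf B$ constant.

Take two points that differ only in that instrument. They differ on $C$ but agree on $Pa(C)\setminus\{X\}$, and all of these variables are observed. So the two points differ on $X$ in every mechanism equivalent to $f$. No such mechanism has $X=x$ everywhere, and Lemma 1 applies.

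Now suppose there is no such child, and let $f$ be any mechanism. A variable in $\mathbf B$ that differs between two points has a parent that differs. So if two points differ on $X$, they differ on every variable of some directed path from an instrument to $X$. For each child $C$ of $X$, this path meets $Pa(C)\setminus\{X\}$.

Hence two points that agree on $Pa(C)\setminus\{X\}$ agree on $X$, and so on $C$. The table therefore remains consistent when $X$ is replaced by any constant. Taking this constant to be $x$, and then another level, gives $\theta_U=1$ and $\theta_L=0$. ∎

## S2 PROOFS FOR SECTION 4

No unobserved variable of $\mathcal G_r$ other than $\Lambda$ has an observed descendant. Changing the response functions of $X$ and the $R_i$ therefore always gives an equivalent mechanism. In particular, we may replace $X$ by $1-X$, so $\theta_L=1-\theta_U$ and it suffices to study $\theta_L$.

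**Proof of Proposition 2 (a) and (c).** Fix a mechanism $f$. For a value $w$ taken by $W_{i+1}$, let $\mathrm{cand}(w)$ be the set of values of $W_i$ at the points where $W_{i+1}=w$. Since $J_{i+1}$ is binary, $|\mathrm{cand}(w)|\le2$.

We give each value taken by $W_i$ a label $\ell_i\in\{0,\dots,t_{r-i}-1\}$. For $i<r$, we read this label as a binary string of length $t_{r-i-1}$, with positions numbered from 0. Start with any labelling $\ell_0$. If $\mathrm{cand}(w)$ has two members with different labels $\ell_i$, let $\ell_{i+1}(w)$ be the first position at which those labels differ. Otherwise, let $\ell_{i+1}(w)=0$.

At each point, define
$$R_i=\text{the bit of }\ell_i(W_i)\text{ in position }\ell_{i+1}(W_{i+1}),\qquad 0\le i\le r-1 .$$
The candidates for $W_i$ given $W_{i+1}$ either share a label or differ in this bit. Therefore
$$\ell_i(W_i)\text{ is a function of }(W_{i+1},R_i).\tag{1}$$

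Since $\ell_r=0$, the variable $R_{r-1}$ is a function of $W_{r-1}$. For $i\le r-2$, applying (1) to $i+1$ shows that $R_i$ is a function of $(W_i,W_{i+2},R_{i+1})$. So these values respect the graph.

By (1), the pair $(W_1,R_0)$ determines $\ell_0(W_0)$. Let $\hat w$ be the first member of $\mathrm{cand}(W_1)$ with this label, in some fixed order, and set $X=f_Y(\hat w,W_1)$. This is a function of $(W_1,R_0)$. We have $X=Y$ at every point where $\ell_0$ is injective on $\mathrm{cand}(W_1)$.

If $A$ has at most $t_r$ levels, then $W_0$ takes at most $t_r$ values and we may choose $\ell_0$ injective. Every mechanism then has an equivalent with $X=Y$ everywhere, which proves (a).

In general, draw the labels $\ell_0$ independently and uniformly. At each point, $X\ne Y$ with probability at most $1/t_r$. Replacing each mechanism in a mixture by this random equivalent gives $\theta_L\le1/t_r$, which proves (c). ∎

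**Proof of Proposition 2 (b).** We use Ramsey's theorem: for all $s,k,m$ there is an $N$ such that every $k$-colouring of the $s$-subsets of $\{1,\dots,N\}$ is constant on the $s$-subsets of some $m$-element set. Applying it repeatedly makes finitely many such colourings constant on one set.

Let the support of $W_i$ be the set of increasing $(i+1)$-tuples from $\{1,\dots,N\}$. Let the levels of $A$ be the pairs $(w,z)$ with $w\in D_{W_r}$ and $z\in\{0,1\}$. Define $f$ as follows.

- $Z=A$, $W_r=w$, and $J_i=(z+i)\bmod 2$.
- $W_{i-1}$ is $W_i$ with its first entry deleted if $J_i=0$, and with its last entry deleted if $J_i=1$.
- $Y=J_1$. This is a function of $(W_0,W_1)$, since it records which entry of $W_1$ survives.
- The unobserved variables are 0.

Because the $J_i$ alternate, $W_i$ is always $W_{i+2}$ with both end entries deleted.

Let $f'$ be equivalent to $f$. We use $f'$ to define $r+1$ colourings of increasing tuples $u$, each with at most four colours.

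- An $r$-tuple receives the colour $f'_{R_{r-1}}(u)$.
- For $0\le i\le r-2$, an $(i+3)$-tuple receives the map $\rho\mapsto f'_{R_i}(u^\circ,u,\rho)$, where $u^\circ$ is $u$ without its end entries.
- A pair receives the map $\rho\mapsto f'_X(u,\rho)$.

If $N$ is large enough in terms of $r$, there is an $(r+1)$-tuple $w$ on whose subtuples each colouring is constant. Compare the points $(w,0)$ and $(w,1)$ under $f'$. They agree on $R_{r-1}$, hence on $R_{r-2},\dots,R_0$ in turn, and hence on $X$. They differ on $Y$. So $X\ne Y$ at one of them.

This holds for every $f'$ equivalent to $f$. As in Lemma 1, the data generated by $f$ have $\theta_L>0$. ∎

**Proof of Remark 1.** In each mechanism $M$ is constant. We may always set $M=0$, and we may set $M=1$ exactly when $X=Y$ at every point. The proof of (a) then gives the bounds $[0,1]$, and the proof of (b) gives $P(M=1)=0$. ∎

## S3 PROOFS FOR SECTION 5

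**The simplification.** Whether a mechanism has an optimal equivalent is a question about consistent tables. It depends only on the values of the observed fixed variables and, for each open variable, on which points share a value. An open $V\in\mathbf B$ with no open parent takes at most $\prod_{P\in Pa(V)}|D_P|$ values. Renaming these values injectively preserves consistency and does not change the answer. By Lemma 1, declaring $V$ fixed with that many levels does not affect informativeness.

**The Ramsey theorem.** Let $L$ be a language of relation symbols and partial function symbols. A substructure of an $L$-structure is induced on a subset that is closed under the partial functions. An ordered structure has a linear order on its vertices, which isomorphisms must preserve. A copy of a structure is a substructure isomorphic to it. The following is Theorem 1.3 of Evans et al. [2021], applied to the class of all finite $L$-structures.

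> *For all finite ordered $L$-structures $\mathfrak A$ and $\mathfrak B$ and every $k$, there is a finite ordered $L$-structure $\mathfrak C$ with the following property. For every $k$-colouring of the copies of $\mathfrak A$ in $\mathfrak C$, there is a copy of $\mathfrak B$ in which all copies of $\mathfrak A$ have the same colour.*

Given $\mathfrak A_1,\dots,\mathfrak A_m$, put $\mathfrak C_0=\mathfrak B$ and let $\mathfrak C_j$ be the structure that the theorem provides for $\mathfrak A_j$ and $\mathfrak C_{j-1}$. Given colourings for all $j$, descending from $\mathfrak C_m$ yields one copy of $\mathfrak B$ in which each colouring is constant.

**Proof of Proposition 3.** Suppose first that a recoding rule $\varphi$ exists. Let $f$ be admissible, order its open supports arbitrarily, and replace $\mathbf F^f(\mathbf a)$ by $\varphi(\tau_f(\mathbf a))$ in its table. Any two points lie in a small admissible restriction, in which their values and types are unchanged. By (R2), the new table is consistent on these two points, so it is consistent. It is produced by a mechanism that is optimal and, by (R1), equivalent to $f$. By Lemma 1, the model is not informative.

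Now suppose that the model is not informative. We construct a recoding rule in four steps.

*Step 1: fixing the base.* The **base** of a mechanism is the list of response functions of the fixed variables that have no open parent. There are finitely many bases. A mechanism shares its base with all its restrictions, and so with the types of all its points. We may therefore define $\varphi$ for each base separately. Fix the base of some admissible mechanism. All mechanisms and types below have this base.

*Step 2: merging the small mechanisms.* Let $f_1,\dots,f_s$ represent the small admissible ordered mechanisms. Define an ordered mechanism $f^\cup$ in which each open support is the disjoint union of the corresponding supports of the $f_j$, ordered by concatenation. A variable with an open parent responds as in $f_j$ when all its open arguments come from $f_j$, and arbitrarily when they come from different mechanisms.

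Each $f_j$ is a restriction of $f^\cup$. Moreover, $f^\cup$ is admissible. This is automatic if there is no support constraint. If there is one instrument, every point of $f^\cup$ is a point of some $f_j$. Every type in the domain of $\varphi$ is represented by a small admissible mechanism, so it occurs in $f^\cup$.

*Step 3: applying the Ramsey theorem.* Below, $\beta$ ranges over the joint values of the fixed parents of $V$. Let $L$ consist of:

- a unary predicate for each open variable;
- a partial function symbol $\pi_{V,\beta}$ for each open $V\in\mathbf B$ and each $\beta$;
- a relation symbol $\rho_{V,\beta,v}$ for each fixed $V$ that has an open parent, each $\beta$, and each $v\in D_V$.

The symbols $\pi_{V,\beta}$ and $\rho_{V,\beta,v}$ have one argument for each open parent of $V$.

An ordered mechanism $h$ defines an ordered $L$-structure $\langle h\rangle$. Its vertex set is the disjoint union of the open supports, marked by the unary predicates. Vertices are ordered first by a fixed order on the variables and then within each support. For a tuple $u$ of values of the open parents of $V$, put $\pi_{V,\beta}(u)=h_V(u,\beta)$ if $V$ is open. If $V$ is fixed, let $\rho_{V,\beta,v}(u)$ hold exactly when $h_V(u,\beta)=v$. On all other tuples, the functions are undefined and the relations fail. Restrictions of $h$ give substructures of $\langle h\rangle$.

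Apply the Ramsey theorem with $\mathfrak B=\langle f^\cup\rangle$, with $k=|K^*|$, and with the structures $\langle\tau\rangle$ for all types $\tau$ occurring in $f^\cup$. Let $\mathfrak C$ be the resulting structure.

*Step 4: reading off the rule.* We turn $\mathfrak C$ into a mechanism $h$ with the chosen base. The support of an open variable is the set of vertices that carry its predicate. For open $V\in\mathbf B$, let $h_V(u,\beta)=\pi_{V,\beta}(u)$ when this is defined and lies in $D_V$. For fixed $V$ with an open parent, let $h_V(u,\beta)$ be the first $v$ for which $\rho_{V,\beta,v}(u)$ holds, when there is one. Choose all remaining values arbitrarily.

Every copy of $\langle f^\cup\rangle$ in $\mathfrak C$ is then a restriction of $h$ isomorphic to $f^\cup$, and likewise for each $\langle\tau\rangle$. If there is no support constraint, $h$ is admissible. If there is one instrument, delete its levels $a$ with $\mathbf F^h(a)\notin K$. This makes $h$ admissible. It removes no point of any of these copies, since they are admissible.

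By Lemma 1, $h$ has an optimal equivalent $h'$. Each copy of $\langle\tau\rangle$ contains exactly one point $\mathbf a$, and we colour the copy by $\mathbf F^{h'}(\mathbf a)\in K^*$. By the choice of $\mathfrak C$, there is a copy of $f^\cup$ in which $\mathbf F^{h'}(\mathbf a)$ depends only on the type of $\mathbf a$. Let $\varphi(\tau)$ be its value on the points of type $\tau$.

Condition (R1) holds because $h'$ is equivalent to $h$. For (R2), each $f_j$ is a restriction of this copy. Its recoded table is therefore, up to renaming open values, part of the table of $h'$, which is consistent. ∎

**Proof of Corollary 1.** List the small admissible ordered mechanisms and their types, and test every map from these types to $K^*$. If the original model has $n$ variables and its fixed supports have size at most $k\ge2$, the supports of a small mechanism have size at most $k^{2^n}$. The numbers of small mechanisms and of candidate rules are thus at most triply and quadruply exponential. ∎

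## S4 PROOFS FOR SECTION 6

A **two-tape automaton** has a finite set $Q$ of states, an initial state $q_0$, a set $Q_f$ of final states, and transitions $(q,k,\sigma,q')$. Such a transition moves from $q$ to $q'$ while reading the letter $\sigma\in\{0,1\}$ from tape $k\in\{1,2\}$. The automaton accepts a pair of words if some run from $q_0$ reads both words completely and ends in $Q_f$. It is undecidable whether a given automaton accepts every pair of words [Fischer and Rosenberg, 1968; Berstel, 1979, Theorem III.8.4].

**Proof of Proposition 4.**

*The model.* Given an automaton, add a separate state $*$ with the four transitions $(*,k,\sigma,*)$. Below, $k\in\{1,2\}$, $i,j,\sigma\in\{0,1\}$, and $q\in Q\cup\{*\}$. The instruments are $A^1$ and $A^2$.

| Variable | Status | Parents other than $\Lambda$ |
|---|---|---|
| $W^k$ | open | $A^k$ |
| $U^k_i$ | open | $W^k$ |
| $L^k_{\sigma,i}$ | observed, binary | $W^k$ |
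| $C,\ I,\ N_{ij}$ | observed, binary | $W^1,\ W^2$ |
| $S_{q,i,j}$ | unobserved, binary | $U^1_i,\ U^2_j$ |
| $H$ | unobserved, binary | $W^1,\ W^2$ |
| $X$ | unobserved, binary | none |
| $T_\gamma$, one per clause $\gamma$ | unobserved, binary | the two premises of $\gamma$ |

The **clauses** are the following implications, for all $i$ and $j$.

(C1) $S_{q,i,j}\wedge L^1_{\sigma,i}\Rightarrow S_{q',1-i,j}$ for each transition $(q,1,\sigma,q')$.

(C2) $S_{q,i,j}\wedge L^2_{\sigma,j}\Rightarrow S_{q',i,1-j}$ for each transition $(q,2,\sigma,q')$.

(C3) $I\wedge H\Rightarrow S_{*,0,0}$.

The clauses are not themselves assumptions of the model. The assumptions are the following unidirectional constraints.

(K1) $T_\gamma$ is at most the conclusion of $\gamma$, for each clause $\gamma$.

(K2) $C\le V$ for every fixed variable $V$ other than $X$.

(K3) $I\le S_{q_0,0,0}$, and $S_{q,i,j}\le N_{ij}$ for all $q\in Q_f\cup\{*\}$.

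(K4) $X\le H$.

Setting $X=0$ preserves admissibility, so $\theta_L=0$ for all data. Setting $X=H=1$ preserves membership in $K$. Hence the bounds without the graph are always $[0,1]$.

*Two observations.* First, suppose that an admissible mechanism has $C=1$ at some point. At that point, (K2) makes $T_\gamma$ and both premises of $\gamma$ equal to 1. So $f_{T_\gamma}(1,1)=1$, and (K1) implies that every clause holds at every point.

Second, a mechanism defines two labelled directed graphs $\Gamma^1$ and $\Gamma^2$. The vertices of $\Gamma^k$ are the pairs $(i,u)$ in which $u$ is a value taken by $U^k_i$. Each level $a$ of $A^k$ with $L^k_{\sigma,i}(a)=1$ contributes an edge labelled $\sigma$ from $(i,U^k_i(a))$ to $(1-i,U^k_{1-i}(a))$.

The points form a product set, so every pair of vertices $v=(i,u)$ of $\Gamma^1$ and $v'=(j,u')$ of $\Gamma^2$ is realized at some point. Write $S_q(v,v')$ for the value of $S_{q,i,j}$ at such a point. If the clauses hold everywhere, we have the following propagation property, and its analogue for tape 2.

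(P) If $S_q(v,v')=1$, if $(q,1,\sigma,q')$ is a transition, and if $\Gamma^1$ has an edge labelled $\sigma$ from $v$ to $w$, then $S_{q'}(w,v')=1$.

To see this, evaluate (C1) at a point whose first coordinate contributes the edge and whose second coordinate realizes $v'$.

*If the automaton accepts every pair, then (i) holds.* Let $f$ be admissible. We construct an admissible equivalent with $X=H=1$ everywhere. Observed variables have only observed parents, so changing unobserved variables preserves equivalence.

If $C=0$ at every point, set $X=H=1$ and every $T_\gamma=0$, and change nothing else. All constraints hold.

Otherwise, all clauses hold in $f$. Call a pair of vertices a **source** if it equals $((0,U^1_0),(0,U^2_0))$ at a point with $I=1$. Call $(v,v')$ **reachable** if there are walks, possibly empty, from the two vertices of some source to $v$ and to $v'$.

Keep $S_q$ for $q\in Q$, and redefine $S_*(v,v')$ to be 1 exactly on the reachable pairs. Set $X=H=1$, and let each $T_\gamma$ be the product of its premises. Then (K4) is immediate, and the other constraints hold as follows.

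- (K1): The clauses for states in $Q$ held in $f$ and are unchanged. Those for $*$, including (C3), hold by the definition of reachability.
- (K2): At a point with $C=1$, the variable $I$ and all the $L^k_{\sigma,i}$ equal 1. So all four vertex pairs at that point are reachable. All premises therefore equal 1, and so do all the $T_\gamma$.
- (K3): Only $S_{*,i,j}\le N_{ij}$ needs checking. Suppose $(v,v')$ is reached from a source by walks labelled $x^1$ and $x^2$. In $f$, (K3) gives $S_{q_0}=1$ at the source. Applying (P) in $f$ along an accepting run on $(x^1,x^2)$ gives $S_q(v,v')=1$ for some $q\in Q_f$. By (K3) in $f$, we have $N_{ij}=1$ at every point that realizes $(v,v')$.

By Lemma 1, $\theta_U=1$ for every data distribution.

*If the automaton rejects a pair, then (ii) holds.* Let the rejected words $x^1$ and $x^2$ have lengths $m_1$ and $m_2$. Give $A^k$ the levels $0,\dots,m_k$ and one further level $\diamond$. Define $f$ as follows.

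- $W^k=A^k$.
- At a numerical level $\ell$, the value of $U^k_i$ is whichever of $\ell-1$ and $\ell$ has parity $i$. Also, $L^k_{\sigma,i}=1$ exactly when $\ell\ge1$, the $\ell$-th letter of $x^k$ is $\sigma$, and $\ell-1$ has parity $i$.
- At the level $\diamond$, both $U^k_i$ equal $\diamond$ and all $L^k_{\sigma,i}$ equal 1.
- $C=H=1$ only at $(\diamond,\diamond)$, and $I=1$ only at $(0,0)$ and $(\diamond,\diamond)$.
- $N_{ij}=0$ only at the point $(m_1,m_2)$, and only when $i$ and $j$ are the parities of $m_1$ and $m_2$.
- $S_{q,i,j}=1$ at parent values $(u,u')$ in exactly two cases. The first is $u=u'=\diamond$. The second is that $q\in Q$, that $u$ and $u'$ are nonnegative integers, and that the automaton can reach $q$ by reading the first $u$ letters of $x^1$ and the first $u'$ letters of $x^2$.
- $X=0$, and each $T_\gamma$ is the product of its premises.

Suppose both premises of (C1) or (C2) equal 1. Then either the point is $(\diamond,\diamond)$, or the clause extends a partial run by one letter. In both cases the conclusion is 1. The premises of (C3) both equal 1 only at $(\diamond,\diamond)$. So (K1) holds.

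Every fixed variable except $X$ equals 1 at $(\diamond,\diamond)$, which gives (K2). Constraint (K3) holds because the empty run reaches $q_0$, because $(x^1,x^2)$ is rejected, and because $S_*$ vanishes on numerical values. Constraint (K4) is immediate. Thus $f$ is admissible.

Now consider any admissible mechanism equivalent to $f$. In it, $X$ is constant, since its only parent is $\Lambda$. Suppose $X=1$. Then $H=1$ everywhere by (K4). Since $C=1$ at $(\diamond,\diamond)$, all clauses hold.

Clause (C3) gives $S_{*,0,0}=1$ at the point $(0,0)$. Property (P) carries $S_*=1$ along the two paths labelled $x^1$ and $x^2$, to the pair of vertices with values $m_1$ and $m_2$. This contradicts (K3) at the point $(m_1,m_2)$, where the corresponding $N_{ij}$ is 0.

Hence $X=0$ in every admissible mechanism equivalent to $f$. The data generated by $f$ therefore identify $P(X=1)=0$.

The model is computable from the automaton. An algorithm that distinguished (i) from (ii) would thus decide whether the automaton accepts every pair of words, which is impossible. ∎

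**Proof of Corollary 2.** The model is informative in case (ii) and not in case (i), so informativeness is undecidable.

Suppose that a computable bound $\ell$ on the number of instrument levels existed. A mechanism whose two instruments have at most $\ell$ levels has at most $\ell^2$ points. After discarding unused values and renaming, its open supports have size at most $\ell^2$. Checking the condition of Lemma 1 for these finitely many mechanisms would then decide informativeness, a contradiction. ∎
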